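# Short Complexity Proofs for Combinatorial and Sparse Partial Optimal Transport Solvers

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the computation of an ε-approximate Partial Optimal Transport (POT) plan between two measures with n atoms. A recent paper states two bounds: $\mathcal O(n^{2.5}/\varepsilon)$ for Adaptive Primal-Dual Accelerated Gradient Descent (APDAGD) with quadratic regularization, and $\mathcal O(n^2/\varepsilon^2)$ for a combinatorial solver. We give short, self-contained proofs of both. They share one inequality: rounding raises the cost by at most the largest cost entry times the $\ell_1$ constraint violation. A four-line induction shows that APDAGD controls the cost and the violation together, so no bound on optimal dual variables is needed. We also replace the preprocessing for APDAGD, which repairs a dimension factor missing from the earlier analysis.**

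## I. Introduction

Optimal Transport (OT) [2] asks for the cheapest coupling of two measures of equal mass. Partial Optimal Transport (POT) allows unequal masses and moves only a prescribed amount. Chapel et al. [3] reduce POT to OT by adding dummy points. Nguyen et al. [4] introduce the rounding procedure ROUND-POT and obtain feasible plans in time $\widetilde{\mathcal O}(n^{2.5}/\varepsilon)$ by entropic APDAGD [5], and in time $\widetilde{\mathcal O}(n^2/\varepsilon)$ by dual extrapolation. Quadratic regularization promotes sparsity [6], but its guarantees have been weaker. Pasechnyuk et al. [7] obtain $\mathcal O(n^3/\varepsilon)$ for balanced OT, and the penalty method of [8] takes $\widetilde{\mathcal O}(n^{23/8}/\varepsilon)$ for POT.

Our subject is [1]. Its main result, Theorem 4.1, states that APDAGD with a quadratic regularizer solves POT in time $\mathcal O(n^{2.5}/\varepsilon)$. The argument combines the convergence theorem of [5], the rounding theorem of [4], and six estimates on the optimal dual variables. Those estimates require positive marginals and a transported mass strictly below both total masses. Theorem 3.3 of [1] obtains $\mathcal O(n^2/\varepsilon^2)$ from the push-relabel method of Lahn et al. [9].

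Our contributions are the following.

- We bound the cost of ROUND-POT directly, with constant 1 where [1], [4] have 23. The combinatorial bound follows in one line of inequalities.
- We prove the $\mathcal O(n^{2.5}/\varepsilon)$ bound for all marginals and every admissible mass. The proof uses weak duality only, and none of the three ingredients above.
- We keep the regularizer, the APDAGD iteration and the rounding of [1], but change the preprocessing and the regularization strength. Remark 4.3 explains why.

The tools have known origins. Scaling followed by a rank-one correction is from [10], and reading a rounding bound as an $\ell_1$ penalty is from [4], [11]. Lemma 2 is a form of Nesterov's excessive gap condition [12]; see also [5], [13]. Splitting heavy atoms is borrowed from distribution testing [14], and rescaling a constraint is ordinary diagonal preconditioning. What we add is the rounding estimate and the way these tools are combined.

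## II. Preliminaries

### A. Notation

Inequalities, minima, absolute values and positive parts $(\cdot)_+$ act entrywise. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of a matrix are those of its vector of entries, and $\|\cdot\|_{2\to2}$ is the spectral norm. The all-ones vector is $\mathbf 1$. Running times count arithmetic operations on real numbers, including floors and square roots.

### B. Partial Optimal Transport Formulation

Fix marginals $\mathbf r,\mathbf c\in\mathbb R^n_+$, costs $\mathbf C\in\mathbb R_+^{n\times n}$, and a mass $0\le s\le\min\{\|\mathbf r\|_1,\|\mathbf c\|_1\}$. A *plan* is a matrix $\mathbf X\ge0$ with

$$\mathbf X\mathbf 1\le\mathbf r,\qquad \mathbf X^\top\mathbf 1\le\mathbf c,\qquad \|\mathbf X\|_1=s.$$

Let $\mathrm{OPT}$ be the least cost $\langle\mathbf C,\mathbf X\rangle$ of a plan. A plan is *ε-approximate* if its cost is at most $\mathrm{OPT}+\varepsilon$. Put

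$$D=\max_{i,j}C_{ij},\qquad m=\max\{\|\mathbf r\|_1,\|\mathbf c\|_1\}.$$

The theorems of [1] treat $D$ and $m$ as constants. We assume $0<\varepsilon\le mD$, since for larger ε every plan is ε-approximate.

With slack vectors, POT asks to minimize $\langle\mathbf d,\mathbf x\rangle:=\langle\mathbf C,\mathbf X\rangle$ over $\mathbf x=(\mathbf X,\mathbf p,\mathbf q)\ge0$ subject to $\mathbf A\mathbf x=\mathbf b$, where

$$\mathbf A\mathbf x-\mathbf b=\big(\mathbf X\mathbf 1+\mathbf p-\mathbf r,\ \ \mathbf X^\top\mathbf 1+\mathbf q-\mathbf c,\ \ \mathbf 1^\top\mathbf X\mathbf 1-s\big).$$

Quadratic POT (QPOT) has the same constraints and the objective

$$f(\mathbf x)=\langle\mathbf d,\mathbf x\rangle+\gamma\|\mathbf x\|_2^2,\qquad\gamma>0.$$

Both solvers finish with ROUND-POT, which is recalled as Algorithm 3 in the Appendix.

**Lemma 1:** For every $\mathbf x\ge0$, ROUND-POT returns in time $\mathcal O(n^2)$ a plan $\mathbf Y$ with

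$$\langle\mathbf C,\mathbf Y\rangle\le\langle\mathbf d,\mathbf x\rangle+D\,\|\mathbf A\mathbf x-\mathbf b\|_1 .$$

The proof is in Appendix B.

## III. Combinatorial Algorithm for POT

### A. The Balanced Solver

We use only the following property of the solver CombiOT. It is stated in [9] for unit mass and costs at most 1, and this form follows by rescaling.

**Theorem 3.1 (Lahn et al. [9]):** Given two marginals with $n$ atoms and common mass $m$, and costs in $[0,D]$, the push-relabel method finds a coupling with cost within ε of the optimum in time $\mathcal O\big(n^2(1+mD/\varepsilon)^2\big)$.

So that nothing rests on a citation, Appendix D proves this guarantee for a version of the method that works directly with real masses. Either version can be used below.

### B. CombiPOT

**Algorithm 1: CombiPOT [1]**, with a dummy cost $\kappa\ge D$.

1. Form the balanced instance of [3]:
$$\widetilde{\mathbf C}=\begin{pmatrix}\mathbf C&\mathbf 0\\ \mathbf 0^\top&\kappa\end{pmatrix},\qquad \widetilde{\mathbf r}=(\mathbf r,\|\mathbf c\|_1-s),\qquad \widetilde{\mathbf c}=(\mathbf c,\|\mathbf r\|_1-s).$$
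2. Use Theorem 3.1 to find an ε-approximate coupling $\widetilde{\mathbf X}=\begin{pmatrix}\mathbf X&\mathbf p\\ \mathbf q^\top&\delta\end{pmatrix}$.
3. Return $\mathbf Y=\text{ROUND-POT}(\mathbf X,\mathbf p,\mathbf q)$.

**Theorem 3.2 ([1, Theorem 3.3]):** CombiPOT returns an ε-approximate plan in time $\mathcal O(n^2m^2\kappa^2/\varepsilon^2)$. This is $\mathcal O(n^2/\varepsilon^2)$ both for $\kappa=D$ and for the value $\kappa=23D$ used in [1].

*Proof:*

**Step 1: The violation is δ.** The marginal conditions give $\mathbf X\mathbf 1+\mathbf p=\mathbf r$, $\mathbf X^\top\mathbf 1+\mathbf q=\mathbf c$ and $\|\mathbf p\|_1+\delta=\|\mathbf r\|_1-s$. Hence $\|\mathbf X\|_1=s+\delta$, and $\mathbf x=(\mathbf X,\mathbf p,\mathbf q)$ has $\|\mathbf A\mathbf x-\mathbf b\|_1=\delta$.

**Step 2: The dummy cost pays for it.** An optimal plan, bordered by its slacks and a zero corner, is a coupling of $\widetilde{\mathbf r}$ and $\widetilde{\mathbf c}$ with cost $\mathrm{OPT}$. By Lemma 1,

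$$\langle\mathbf C,\mathbf Y\rangle\le\langle\mathbf C,\mathbf X\rangle+D\delta\le\langle\widetilde{\mathbf C},\widetilde{\mathbf X}\rangle\le\mathrm{OPT}+\varepsilon .$$

The balanced instance has mass at most $2m$ and costs at most κ, which gives the running time. ■

## IV. Adaptive Primal-Dual Accelerated Gradient Descent (APDAGD)

If every atom has mass $\mathcal O(1/n)$, then every feasible point has squared norm $\mathcal O(1/n)$, and γ can be as large as order $n\varepsilon$. Any instance can be put in this form by doubling the number of atoms.

**Algorithm 2: POT by APDAGD.**

1. Cut each atom of $\mathbf r$ and $\mathbf c$, of mass $a$ say, into $\lfloor na/m\rfloor+1$ equal pieces. This gives at most $N=2n$ pieces on each side; add pieces of mass zero to reach exactly $N$. Pieces inherit the costs of their atoms.
2. Form QPOT for the split instance with $\gamma=n\varepsilon/(4m^2)$. Divide its last constraint by $\sqrt N$, and write the resulting equivalent system as $\mathbf B\mathbf x=\mathbf h$.
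3. Run $K=\lceil28\sqrt n\,mD/\varepsilon\rceil$ iterations of APDAGD (Algorithm 4) with $L_0=16m^2/\varepsilon$, obtaining $\hat{\mathbf x}$.
4. Compute $\mathbf Y=\text{ROUND-POT}(\hat{\mathbf x})$ and merge the pieces of each atom.

**Theorem 4.1 ([1, Theorem 4.1]):** APDAGD with quadratic regularization, applied as in Algorithm 2, produces an ε-approximate plan in time

$$\mathcal O\!\left(\frac{n^{2.5}\,mD}{\varepsilon}\right).$$

*Proof:*

**Step 1: The split instance.** Merging pieces turns a plan for the split instance into an original plan of the same cost. Dividing each entry evenly among the corresponding pairs of equal pieces does the reverse. So $\mathrm{OPT}$ is unchanged, and from now on $\mathbf C,\mathbf d,\mathbf A,\mathbf b$ refer to the split instance.

Let $\mathbf x^*$ be an optimal POT plan together with its slacks. Its entries are at most $m/n$, because each piece has mass at most $m/n$. They sum to at most $2m$. Hence

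$$f(\mathbf x^*)\le\mathrm{OPT}+\gamma\,\frac{2m^2}{n}=\mathrm{OPT}+\frac\varepsilon2. \tag{1}$$

Write $\mathbf w(\mathbf x)=\mathbf h-\mathbf B\mathbf x$. The Cauchy–Schwarz inequality gives

$$\|\mathbf B\mathbf x\|_2^2\le(N+1)\big(2\|\mathbf X\|_2^2+\|\mathbf p\|_2^2+\|\mathbf q\|_2^2\big)+N\|\mathbf X\|_2^2\le8n\|\mathbf x\|_2^2, \tag{2}$$

$$\|\mathbf A\mathbf x-\mathbf b\|_1=\sum_{i=1}^{2N}|w_i(\mathbf x)|+\sqrt N\,|w_{2N+1}(\mathbf x)|\le\sqrt{6n}\,\|\mathbf w(\mathbf x)\|_2 . \tag{3}$$

**Step 2: The invariant of APDAGD.** The following lemma is proved in Appendix C.

**Lemma 2:** Let $L\ge\|\mathbf B\|_{2\to2}^2/(2\gamma)$ and $0<L_0\le2L$. After $k$ iterations, APDAGD has made at most $2k+\log_2(2L/L_0)$ line-search trials. Its primal iterate $\hat{\mathbf x}\ge0$ then satisfies, for every feasible $\mathbf x^*$,

$$f(\hat{\mathbf x})+\frac{k^2}{16L}\,\|\mathbf w(\hat{\mathbf x})\|_2^2\le f(\mathbf x^*).$$

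By (2), the lemma applies with $L=4n/\gamma=16m^2/\varepsilon=L_0$. Our choice of $K$ gives $K^2/(16L)\ge3nD^2/\varepsilon$. Put $t=D\sqrt{6n}\,\|\mathbf w(\hat{\mathbf x})\|_2$. Then Lemma 2 and (1) give

$$\langle\mathbf d,\hat{\mathbf x}\rangle+\frac{t^2}{2\varepsilon}\le\mathrm{OPT}+\frac\varepsilon2. \tag{4}$$

**Step 3: Rounding.** By Lemma 1, (3), the inequality $2t\varepsilon\le t^2+\varepsilon^2$, and (4),

$$\langle\mathbf C,\mathbf Y\rangle\le\langle\mathbf d,\hat{\mathbf x}\rangle+t\le\langle\mathbf d,\hat{\mathbf x}\rangle+\frac{t^2}{2\varepsilon}+\frac\varepsilon2\le\mathrm{OPT}+\varepsilon .$$

**Step 4: Running time.** The matrix $\mathbf B$ has $\mathcal O(n^2)$ nonzero entries, so each of the at most $2K+1$ trials costs $\mathcal O(n^2)$. Splitting, rounding and merging also cost $\mathcal O(n^2)$. ■

*Remark 4.2 (stopping rule):* One may instead stop on a small residual, as in [1], [5], namely as soon as $t\le\varepsilon/2$. Every iterate has $\langle\mathbf d,\hat{\mathbf x}\rangle\le\mathrm{OPT}+\varepsilon/2$, so the rounded plan is then ε-approximate. The test is met by iteration $3K$. Indeed, at that iteration (4) holds with $9t^2$ in place of $t^2$, while Lemma 1 gives $\mathrm{OPT}\le\langle\mathbf d,\hat{\mathbf x}\rangle+t$. Thus $9t^2\le2t\varepsilon+\varepsilon^2$, which forces $t<\varepsilon/2$.

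*Remark 4.3 (parameters):* Algorithm 2 of [1] perturbs the marginals and takes $\gamma=\varepsilon/(2s^2)$, with no splitting or rescaling. We do not claim the bound for those settings, and we depart from them for two reasons.

First, the estimate in [5, Theorem 3] contains the squared operator norm of $\mathbf A$, which [1] replaces by a constant. That is appropriate for the $\ell_1$ geometry of entropy. For the quadratic regularizer the relevant quantity is $\|\mathbf A\|_{2\to2}^2$, which is at least $n^2$ because the last row of $\mathbf A$ has $n^2$ ones. With this factor restored, the argument of [1] gives $\mathcal O(n^{3.5}/\varepsilon)$. Splitting and rescaling each recover a factor $\sqrt n$.

Second, that value of γ does not account for the slacks in $\|\mathbf x\|_2^2$. Take $\mathbf r=\mathbf c=(1,\frac14)$, $s=\frac14$, $\varepsilon=\frac18$, and all costs equal to 1 except $C_{22}=0$. Then $\gamma=1$ and $\mathrm{OPT}=0$. After eliminating the slacks, $\partial f/\partial X_{ij}=C_{ij}+2(X_{ij}-p_i-q_j)$. At the plan with $X_{11}=\frac14$, this equals $-\frac32$ in position $(1,1)$ and $-1$ elsewhere. That plan is therefore the exact QPOT minimizer, yet its cost is $2\varepsilon$.

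## V. Conclusions and Future Works

Both bounds of [1] follow from pricing constraint violation at the rate $D$. In CombiPOT the dummy entry pays this price, and in APDAGD the quadratic term of Lemma 2 pays it. Taking $s=\|\mathbf r\|_1=\|\mathbf c\|_1$ shows that splitting also lowers the $\mathcal O(n^3/\varepsilon)$ bound of [7] for approximating balanced OT to $\mathcal O(n^{2.5}/\varepsilon)$. We leave open whether the adaptive line search can reach this rate without preprocessing.

## VI. Appendix

### A. Extra Algorithms

**Algorithm 3: ROUND-POT [4]**, with input $(\mathbf X,\mathbf p,\mathbf q)\ge0$.

1. Start from $\mathbf u^0=(\mathbf r-\mathbf p)_+$. By only raising entries or only lowering entries, obtain $\mathbf u$ with $0\le\mathbf u\le\mathbf r$ and $\|\mathbf u\|_1=s$. Obtain $\mathbf v$ from $(\mathbf c-\mathbf q)_+$ in the same way.
2. Set $X'_{ij}=\mu_i\nu_jX_{ij}$, where $\mu_i=\min\{1,u_i/(\mathbf X\mathbf 1)_i\}$ and $\nu_j=\min\{1,v_j/(\mathbf X^\top\mathbf 1)_j\}$. A factor with zero denominator is taken to be 1.
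3. Put $\mathbf e_1=\mathbf u-\mathbf X'\mathbf 1$ and $\mathbf e_2=\mathbf v-\mathbf X'^\top\mathbf 1$. Return $\mathbf Y=\mathbf X'+\mathbf e_1\mathbf e_2^\top/\|\mathbf e_1\|_1$, or $\mathbf X'$ if $\mathbf e_1=0$.

Line 1 can be done in one greedy pass. The enforcing procedure of [4] is a particular implementation, with $\mathbf u=\mathbf r-\bar{\mathbf p}$ in the notation used there. Lemma 1 holds for every implementation.

For APDAGD, define the Lagrangian $\mathcal L(\mathbf x,\lambda)=f(\mathbf x)+\langle\lambda,\mathbf w(\mathbf x)\rangle$ and the dual function $g(\lambda)=\min_{\mathbf x\ge0}\mathcal L(\mathbf x,\lambda)$. Minimizing coordinate by coordinate gives the minimizer and the value

$$\mathbf x(\lambda)=\frac{(\mathbf B^\top\lambda-\mathbf d)_+}{2\gamma},\qquad g(\lambda)=\langle\lambda,\mathbf h\rangle-\frac{\|(\mathbf B^\top\lambda-\mathbf d)_+\|_2^2}{4\gamma}.$$

Thus $\nabla g(\lambda)=\mathbf w(\mathbf x(\lambda))$, which is Lipschitz with constant $\|\mathbf B\|_{2\to2}^2/(2\gamma)$.

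**Algorithm 4: APDAGD [5].** Start with $M=L_0$ and with $\beta,\zeta,\eta,\hat{\mathbf x}$ all zero. In each iteration, halve $M$ and then do the following.

1. Let $\alpha>0$ solve $M\alpha^2=\beta+\alpha$. Set
$$\beta^+=\beta+\alpha,\qquad\lambda=\frac{\alpha\zeta+\beta\eta}{\beta^+},\qquad G=\nabla g(\lambda),\qquad\eta^+=\lambda+\frac GM .$$
2. If $g(\eta^+)<g(\lambda)+\|G\|_2^2/(2M)$, double $M$ and return to line 1.
3. Set $\zeta^+=\zeta+\alpha G$ and $\hat{\mathbf x}^+=(\alpha\mathbf x(\lambda)+\beta\hat{\mathbf x})/\beta^+$. Continue from $(\beta^+,\zeta^+,\eta^+,\hat{\mathbf x}^+)$.

This is the iteration of [5] applied to $-g$. The update written there as $\eta^+=(\alpha\zeta^++\beta\eta)/\beta^+$ agrees with ours because $\alpha^2/\beta^+=1/M$.

### B. Proof of Lemma 1

The vectors $\mathbf e_1,\mathbf e_2$ are nonnegative and both have mass $s-\|\mathbf X'\|_1$. So $\mathbf Y$ has marginals $\mathbf u,\mathbf v$ and is a plan. Since $\mathbf X'\le\mathbf X$,

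$$\langle\mathbf C,\mathbf Y\rangle\le\langle\mathbf C,\mathbf X\rangle+D\,(s-\|\mathbf X'\|_1).$$

It remains to bound the missing mass. Let $\sigma=\|\mathbf X\|_1$. From $\mu_i\nu_j\ge\mu_i+\nu_j-1$ we get

$$\|\mathbf X'\|_1\ge\|\min\{\mathbf X\mathbf 1,\mathbf u\}\|_1+\|\min\{\mathbf X^\top\mathbf 1,\mathbf v\}\|_1-\sigma .$$

Put $\rho=|\mathbf X\mathbf 1+\mathbf p-\mathbf r|$. As $\mathbf X\mathbf 1\ge0$, we have $|\mathbf X\mathbf 1-\mathbf u^0|\le\rho$. Hence $\min\{\mathbf X\mathbf 1,\mathbf u\}$ is at least $\mathbf X\mathbf 1-\rho$ if $\mathbf u\ge\mathbf u^0$, and at least $\mathbf u-\rho$ if $\mathbf u\le\mathbf u^0$. In either case its mass is at least $\min\{\sigma,s\}-\|\rho\|_1$. The same argument applies to the columns. Since $s+\sigma-2\min\{\sigma,s\}=|\sigma-s|$, we conclude that

$$s-\|\mathbf X'\|_1\le|\sigma-s|+\|\mathbf X\mathbf 1+\mathbf p-\mathbf r\|_1+\|\mathbf X^\top\mathbf 1+\mathbf q-\mathbf c\|_1=\|\mathbf A\mathbf x-\mathbf b\|_1 .$$

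Each line of the algorithm takes time $\mathcal O(n^2)$. ■

### C. Proof of Lemma 2

We show by induction that

$$\zeta=\beta\,\mathbf w(\hat{\mathbf x}),\qquad\beta f(\hat{\mathbf x})+\tfrac12\|\zeta\|_2^2\le\beta g(\eta). \tag{5}$$

Both relations hold at the start. The first is preserved because $\mathbf w$ is affine and $G=\mathbf w(\mathbf x)$, where $\mathbf x=\mathbf x(\lambda)$. For the second,

$$\begin{aligned}
\beta^+f(\hat{\mathbf x}^+)+\tfrac12\|\zeta^+\|_2^2
&\le\beta f(\hat{\mathbf x})+\tfrac12\|\zeta\|_2^2+\alpha\mathcal L(\mathbf x,\zeta)+\tfrac{\alpha^2}2\|G\|_2^2&&\text{(convexity of }f)\\
&\le\beta\mathcal L(\mathbf x,\eta)+\alpha\mathcal L(\mathbf x,\zeta)+\tfrac{\alpha^2}2\|G\|_2^2&&\text{(induction, definition of }g)\\
&=\beta^+\Big(\mathcal L(\mathbf x,\lambda)+\tfrac1{2M}\|G\|_2^2\Big)&&(\mathcal L(\mathbf x,\cdot)\text{ is affine})\\
&\le\beta^+g(\eta^+)&&(\mathcal L(\mathbf x,\lambda)=g(\lambda),\text{ line 2}).
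\end{aligned}$$

For feasible $\mathbf x^*$ we have $g(\eta)\le\mathcal L(\mathbf x^*,\eta)=f(\mathbf x^*)$. After $k\ge1$ iterations, dividing (5) by β therefore gives

$$f(\hat{\mathbf x})+\tfrac\beta2\|\mathbf w(\hat{\mathbf x})\|_2^2\le f(\mathbf x^*).$$

Since $\nabla g$ is $L$-Lipschitz, every trial with $M\ge L$ is accepted, so $M\le2L$ throughout. As $M$ is halved $k$ times, it is doubled at most $k+\log_2(2L/L_0)$ times. This gives the bound on the number of trials. Finally,

$$\sqrt{\beta^+}-\sqrt\beta\ge\frac{\alpha}{2\sqrt{\beta^+}}=\frac1{2\sqrt M}\ge\frac1{\sqrt{8L}},$$

so $\beta\ge k^2/(8L)$. ■

### D. Proof of Theorem 3.1

This part is not needed for Theorem 4.1. We follow the potential argument of [9], phrased as an auction [15], with a queue at each column in place of their unit copies of vertices.

Delete the columns with $c_j=0$. Let $Q=\lceil3mD/\varepsilon\rceil$, and round the costs to integers $E_{ij}=\lfloor QC_{ij}/D\rfloor\in[0,Q]$.

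**The method.** Initially all mass is *free* at its row. Let $T_j$ be the total mass ever sent to column $j$. The column keeps the most recent $\min\{T_j,c_j\}$ of this mass, and older mass becomes free again at its row. Let $X_{ij}$ be the mass of row $i$ held by column $j$. Define the nondecreasing integers

$$z_j=\lfloor T_j/c_j\rfloor,\qquad y_i=\min_j\,(E_{ij}+z_j).$$

In a *round*, each row takes one turn. Row $i$ takes its currently free mass as a budget and scans once the columns attaining $y_i$. It sends mass to each of them until $z_j$ rises or the budget is spent. Rounds are repeated while the total free mass exceeds $m/Q$. The remaining free mass is then assigned arbitrarily to the remaining capacity.

**Running time.** While any mass is free, some column is not full and has $z_j=0$, so all $y_i\le Q$. Mass is thus sent only to columns with $z_j\le Q$, and $T_j\le(Q+1)c_j$. At the start of each round, therefore,

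$$0\le\Phi:=\sum_jT_j+\sum_ir_iy_i\le(2Q+1)m .$$

In its turn, a row either spends its budget or raises $y_i$ by at least 1. The budget is at most $r_i$, so in both cases Φ grows by at least the budget. Each round thus adds at least $m/Q$ to Φ, and there are $\mathcal O(Q^2)$ rounds. A round makes at most $n^2$ deliveries. Storing the deliveries to each column in a queue gives amortized time $\mathcal O(n^2)$ per round.

**Accuracy.** Mass held by column $j$ arrived when its price was at least the current $z_j$ minus 1. Hence $X_{ij}>0$ implies $E_{ij}+z_j\le y_i+1$. Also $\mathbf y\ge0$, columns with $z_j>0$ are full, and $y_i-z_j\le E_{ij}$ for all $i,j$. For an optimal coupling $\mathbf X^*$, these facts give

$$\langle\mathbf E,\mathbf X\rangle\le\langle\mathbf y,\mathbf r\rangle-\langle\mathbf z,\mathbf c\rangle+m\le\langle\mathbf E,\mathbf X^*\rangle+m .$$

Undoing the rounding of the costs yields $\langle\mathbf C,\mathbf X\rangle\le\langle\mathbf C,\mathbf X^*\rangle+2mD/Q$. The final assignment adds at most $mD/Q$, so the total error is at most $3mD/Q\le\varepsilon$. ■
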